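\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\cS}{\mathcal{S}}

\title{An Elementary Approach to Information Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that rarely meets a reward needs another signal to direct its exploration. Nedergaard and Morales characterized such intrinsic rewards: invariance under the agent-environment interaction, together with information monotonicity, leaves only the strictly concave functions of the reciprocal occupancy. We give a short, self-contained proof on arbitrary measurable state spaces. Invariance is a finite recursion, monotonicity and its equality case come from integrating one supporting line, and the converse is read off from two states. No ergodic theory, conditional expectation or data processing theorem is used. The same computation shows that, if some states may go unvisited, the function must also be increasing. Supporting lines also yield the companion characterization of $\alpha$-information by geodesics, with no smoothness assumption.
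\end{abstract}

\section{Introduction}
A reinforcement learning agent can only learn from rewards that it finds. When these are rare, artificial curiosity \citep{schmidhuber} supplements them with an intrinsic reward. Count-based exploration \citep{strehl} and maximum entropy exploration \citep{hazan} both build this signal from the frequency of state visits, the occupancy. \citet{nm} explained their common form. Their main theorem (their Section~3.2) says that an invariant, information monotonic reward is a strictly concave function of the reciprocal occupancy. Their proof establishes stationarity through irreducibility and recurrence, and rewrites the return with a Bellman equation argument of \citet{bojun}. It then applies Jensen's inequality to each fibre of a statistic, a step that divides by the probability of the fibre.

The monotonicity in question is the data processing inequality for $f$-divergences, with its equality case \citep{kl,ali,csiszar}. The shortest proof known to us identifies the processed density with a conditional expectation and cites the conditional Jensen inequality \citep{gerchinovitz,lazarev}. \citet{liese} use an integral representation of convex functions instead. \citet{sayer} combine a Jensen inequality for the perspective transform with a supremum over finite partitions, and study equality by extending the gap formula of \citet{collet}. Converses on finite alphabets appear in \citet{pardo}, \citet{amari} and \citet{jiao}. Closest in form is \citet{lazarev}, who obtains the same criterion on the reciprocal density for continuous, strictly monotone generators. On the reinforcement learning side, \citet{kash} solve the stationarity equations of a finite chain with a cyclic counter block by block.

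In this paper, we prove the whole theorem in about a page, from the supporting line of a concave function and the change of variables formula. These tools are old. The supporting line, with a localization to ensure integrability, is the usual way to prove the conditional Jensen inequality. It also underlies the variational representation of $f$-divergences \citep{nguyen}, and its slack is the Bregman divergence that appears in gap formulas. The simplification comes from applying it directly to the reward. This removes the conditional expectations, the passage to a divergence and the separate analysis of equality, and it treats unvisited states in the same line. For stationarity we use the blockwise idea, which the episodic reset turns into an explicit recursion. We then give an independent proof of the geodesic theorem of \citet{nm}. All proofs are in Appendix~\ref{section:proofs}.

\section{Preliminaries}
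The original theorem leaves several conventions implicit. We fix them here, following its proof, and Section~\ref{section:toy} shows why they are needed. State spaces are arbitrary measurable spaces.

\subsection{Markov kernels}
A Markov kernel $K$ acts on measures by $h_K(P)\coloneqq\int K(x,\cdot)\,dP(x)$. A statistic is a measurable map $\kappa$. It acts by $h_\kappa(P)\coloneqq P\kappa^{-1}$, and the change of variables formula reads $\int w\,dh_\kappa(P)=\int w\circ\kappa\,dP$.

\subsection{Reinforcement learning}
A policy $\pi$ and an environment determine a Markov kernel $M$ on the state space $\cS$. An episode starts from a probability measure $\mu$ and has $n<\infty$ transitions. The law of the $k$th state is $\mu_k$, where $\mu_0\coloneqq\mu$ and $\mu_{k+1}\coloneqq h_M(\mu_k)$. The occupancy and the return of a reward $r$ are
\[
P_\pi\coloneqq\frac1{n+1}\sum_{k=0}^n\mu_k,
\qquad
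R\coloneqq\sum_{k=0}^n\int r\,d\mu_k=(n+1)\int r\,dP_\pi .
\]
The last identity is linearity of the integral. The occupancy is assumed to have a density $p_\pi$ with respect to a reference measure $V$. We call it positive if $p_\pi>0$ $V$-almost everywhere.

The agent-environment interaction includes the reset at the end of an episode. As in \citet{nm}, it is the kernel $\tilde M$ on $\tilde\cS\coloneqq\cS\times\{0,\dots,n\}$ that, for $k<n$, moves the state by $M$ and the counter from $k$ to $k+1$. For $k=n$ it draws a new state from $\mu$ and sets the counter to $0$. Writing a measure on $\tilde\cS$ as a list of measures on $\cS$,
\begin{equation}\label{eq:shift}
h_{\tilde M}(Q_0,\dots,Q_n)=\bigl(Q_n(\cS)\,\mu,\;h_M(Q_0),\dots,h_M(Q_{n-1})\bigr).
\end{equation}
The occupancy with its counter is $(\mu_0,\dots,\mu_n)/(n+1)$. Its density $\tilde p_\pi$, taken with respect to $V$ in each coordinate, sums over the counter to $p_\pi$.

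\subsection{Information geometry}
Let $P$ be a probability measure with density $p$. A statistic $\kappa$ transports both $P$ and the reference measure. We put $P'\coloneqq h_\kappa(P)$ and $V'\coloneqq h_\kappa(V)$, and write $p'=h_\kappa(p)$ for the density $dP'/dV'$. The statistic is \emph{sufficient} if
\begin{equation}\label{eq:sufficient}
p=p'\circ\kappa\qquad V\text{-almost everywhere}.
\end{equation}
This is the Fisher-Neyman factorization for the pair $(P,V)$ \citep{halmos}. It says that $p$ depends on the state only through $\kappa$, which is the criterion used in the original proof. It can also be read in terms of Markov morphisms. If a kernel $K$ gives the conditional laws of $V$ given $\kappa$, then $h_K(P')$ has density $p'\circ\kappa$, so \eqref{eq:sufficient} says that $K$ recovers $P$ as well as $V$.

\section{Characterizing information rewards}

\subsection{Information and supporting lines}
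For strictly concave $f:(0,\infty)\to\mathbb R$, \citet{nm} call $I_f(s;p)\coloneqq f[1/p(s)]$ the $f$-information of the state $s$. The difference quotients of such a function are strictly decreasing. Hence $f$ is continuous, its right derivative $f'_+$ is finite and decreasing, and
\begin{equation}\label{eq:line}
f(x)\le f(y)+f'_+(y)(x-y),\qquad\text{with equality only if }x=y.
\end{equation}
The main theorem needs no other fact about concavity.

\subsection{Invariance and monotonicity}
Consider an intrinsic reward $\bar r(s;p)\coloneqq\bar f[p(s)]$. It is \emph{invariant} at a probability density $p$ on $\tilde\cS$ if the image of $p$ under $\tilde M$ has a density and $\bar r(\cdot\,;p)=\bar r(\cdot\,;h_{\tilde M}(p))$ almost everywhere. Its intrinsic returns before and after a statistic are
\[
\bar R(p)\coloneqq(n+1)\int\bar f(p)\,dP,
\qquad
\bar R(h_\kappa(p))\coloneqq(n+1)\int\bar f(p')\,dP'.
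\]
The return is \emph{information monotonic} at $p$ if $\bar R(p)\le\bar R(h_\kappa(p))$ whenever both sides are defined in $[-\infty,\infty]$, and if, when they are finite, they are equal exactly for sufficient $\kappa$. For finite $V$ and an $f$-information reward, both sides are defined for every statistic, since $f$ lies below an affine function. We do not need $V$ to be finite.

\begin{restatable}{theorem}{mainthm}\label{theorem:main}
Let $\bar f:\mathbb R\to\mathbb R$ be any function, and put $f(x)\coloneqq\bar f(1/x)$ for $x>0$.
\begin{enumerate}
\item[(a)] The reward is invariant at the occupancy $\tilde p_\pi$, and at no other density if $\bar f$ is injective. Thus the occupancy is the unique density at which every such reward is invariant.
\item[(b)] The return is information monotonic at every positive occupancy if and only if $f$ is strictly concave, that is, if and only if the reward is an $f$-information $I_f(s;p_\pi)$.
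\item[(c)] The return is information monotonic at every occupancy if and only if $f$ is strictly concave and strictly increasing.
\end{enumerate}
\end{restatable}

Parts (a) and (b) are the theorem of \citet{nm}. Their statement does not mention positivity, but it fails without it, and part (c) gives the exact replacement. In (b) and (c), the environment and the reference measure are arbitrary. The proof of monotonicity applies to any probability density, so it covers the occupancy with or without its counter. No regularity of $\bar f$ is assumed, not even measurability.

Intuitively, we compare the reward $f(1/p)$ with the supporting line at the coarse value $1/q$, where $q=p'\circ\kappa$. The slope $g$ of this line depends on the state only through $\kappa$. For positive $p$ on a finite space, $g/p$ and $g/q$ therefore have the same expectation, namely $\int g\,dV$. The linear term cancels, and what remains is the inequality together with its equality case.

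\section{Exploration along geodesics}
Supporting lines also describe the exploration-exploitation trade-off. In this section $0<V(\cS)<\infty$, the uniform density is $u\coloneqq1/V(\cS)$, the reward $r$ is $V$-integrable, and every positive probability density is an occupancy. Put $\varphi(x)\coloneqq xf(1/x)$. Up to the factor $n+1$, the return of $r+\beta I_f$ is
\begin{equation}\label{eq:objective}
\int\{rp+\beta\varphi(p)\}\,dV .
\end{equation}
An optimum $p_{f,\beta}$ is a maximizer among the positive probability densities for which the integrand is integrable.

For $\alpha\in\mathbb R$, put $\tau\coloneqq(1+\alpha)/2$. The concave generator of $\alpha$-information is $f_\alpha(x)\coloneqq\frac4{1-\alpha^2}(x^\tau-1)$, completed by $f_{-1}(x)\coloneqq\log x$ and $f_1(x)\coloneqq-x\log x$. Define the decreasing function $\ell(x)\coloneqq x^{-\tau}/\tau$, with $\ell\coloneqq-\log$ when $\tau=0$. Differentiation gives $\varphi'=\ell+\text{const}$ for $f=f_\alpha$. Up to parameterization, the $(\alpha+2)$-geodesic from $u$ to $p$ is \citep{ay}
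\[
\gamma_t\coloneqq Z_t^{-1}\,\ell^{-1}\bigl((1-t)\ell(u)+t\ell(p)\bigr),\qquad t\in[0,1],
\]
where $Z_t$ is the normalizing constant. In particular, for some constants $b_t$,
\begin{equation}\label{eq:geodesic}
\ell(\gamma_t)=a_t\,\ell(p)+b_t,\qquad a_t\coloneqq tZ_t^{\tau}.
\end{equation}

\begin{restatable}{theorem}{geothm}\label{theorem:geodesic}
For $\alpha\in\mathbb R$ and strictly concave $f$, the following are equivalent.
\begin{enumerate}
\item[(i)] $f(x)=\eta f_\alpha(x)+cx+d$ for some $\eta>0$ and $c,d\in\mathbb R$.
\item[(ii)] For every $(\cS,V,r)$ and $\beta_0>0$ for which $p_{f,\beta_0}$ exists, the optima for $\beta\ge\beta_0$ exist and are unique, and they traverse the $(\alpha+2)$-geodesic from $p_{f,\beta_0}$ to $u$ as $\beta$ increases to $\infty$.
\end{enumerate}
\end{restatable}

This is the theorem in Section~4.1 of \citet{nm}, with the positivity of the initial optimum and the freedom in $f$ made explicit. The constants $c$ and $d$ shift \eqref{eq:objective}, and $\eta$ rescales $\beta$. The forward direction rests on the familiar first-order condition for $f$-divergence regularization; see, for example, \citet{daunas}. The converse needs only three states. It ends with a comparison of quarter points, a device from the theory of functional equations (cf.\ \citealp{daroczy}).

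\section{Toy examples}\label{section:toy}
Small environments show the role of each convention. Take two states with counting measure.

\paragraph{Invariance.} Suppose that the agent starts in the first state and always moves to the second. Then $P_\pi=(1,n)/(n+1)$, while $h_M(P_\pi)=(0,1)$. Invariance must therefore include the reset. Also, a constant $\bar f$ distinguishes no densities, so uniqueness in (a) cannot hold for each $\bar f$ separately.

\paragraph{Unvisited states.} Suppose that the agent stays in the first state, and take the strictly concave function $f_3(x)=(1-x^2)/2$. Merging the states lowers the intrinsic return per step from $f_3(1)=0$ to $f_3(2)=-3/2$. This separates (b) from (c).

\paragraph{Equality.} Every statistic is sufficient for the model consisting of $P$ alone. Yet for $f=\log$, merging the states strictly raises the return of every nonuniform $P$. Sufficiency must therefore refer to $V$ as well. Finiteness matters too. Take the product of a density on $[0,1]$ of entropy $-\infty$ with a biased coin. Discarding the coin is not sufficient, but it leaves the return at $-\infty$.

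\paragraph{Geodesics.} On two states the occupancies form a segment, so Theorem~\ref{theorem:geodesic} needs a third state to single out $f_\alpha$. Now take three states with counting measure, $r=(0,1,2)$ and $\alpha=-3$, for which the geodesics are straight. For $\beta>3$ the optimum is $(\frac13-\frac1\beta,\frac13,\frac13+\frac1\beta)$. If zeros are allowed, the optimum for $\beta\le1$ is $(0,0,1)$, which is off this line. The initial optimum must therefore be positive.

\section{Conclusion}
The characterization of information rewards reduces to a recursion over one episode, a supporting line and a two-state environment. The supporting line also accounts for unvisited states, whose contribution has the required sign when $f$ is increasing. Since $f_\alpha$ is increasing exactly for $\alpha<1$, this range of $\alpha$-information rewards is information monotonic without any assumption of coverage. It includes count-based ($\alpha=0$) and maximum entropy ($\alpha=-1$) exploration.

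\begin{thebibliography}{99}
\small
\bibitem[Ali and Silvey(1966)]{ali}
S.~M. Ali and S.~D. Silvey. A general class of coefficients of divergence of one distribution from another. \emph{J. Roy. Statist. Soc. B}, 28, 1966.

\bibitem[Amari(2009)]{amari}
S.~Amari. $\alpha$-divergence is unique, belonging to both $f$-divergence and Bregman divergence classes. \emph{IEEE Trans. Inf. Theory}, 55, 2009.

\bibitem[Ay et~al.(2017)]{ay}
N.~Ay, J.~Jost, H.~V. L\^e, and L.~Schwachh\"ofer. \emph{Information Geometry}. Springer, 2017.

\bibitem[Bojun(2020)]{bojun}
H.~Bojun. Steady state analysis of episodic reinforcement learning. In \emph{NeurIPS}, 2020. arXiv:2011.06631.

\bibitem[Collet(2019)]{collet}
J.-F. Collet. An exact expression for the gap in the data processing inequality for $f$-divergences. \emph{IEEE Trans. Inf. Theory}, 65, 2019.

\bibitem[Csisz\'ar(1967)]{csiszar}
I.~Csisz\'ar. Information-type measures of difference of probability distributions and indirect observations. \emph{Studia Sci. Math. Hungar.}, 2, 1967.

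\bibitem[Dar\'oczy and P\'ales(1987)]{daroczy}
Z.~Dar\'oczy and Z.~P\'ales. Convexity with given infinite weight sequences. \emph{Stochastica}, 11, 1987.

\bibitem[Daunas et~al.(2026)]{daunas}
F.~Daunas, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor. Empirical risk minimization with $f$-divergence regularization. arXiv:2601.13191, 2026.

\bibitem[Gerchinovitz et~al.(2017)]{gerchinovitz}
S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz. Fano's inequality for random variables. arXiv:1702.05985, 2017.

\bibitem[Halmos and Savage(1949)]{halmos}
P.~R. Halmos and L.~J. Savage. Application of the Radon-Nikodym theorem to the theory of sufficient statistics. \emph{Ann. Math. Statist.}, 20, 1949.

\bibitem[Hazan et~al.(2019)]{hazan}
E.~Hazan, S.~Kakade, K.~Singh, and A.~Van Soest. Provably efficient maximum entropy exploration. In \emph{ICML}, 2019.

\bibitem[Jiao et~al.(2014)]{jiao}
J.~Jiao, T.~Courtade, A.~No, K.~Venkat, and T.~Weissman. Information measures: the curious case of the binary alphabet. \emph{IEEE Trans. Inf. Theory}, 60, 2014. arXiv:1404.6810.

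\bibitem[Kash et~al.(2022)]{kash}
I.~A. Kash, L.~Reyzin, and Z.~Yu. Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. arXiv:2205.09056, 2022.

\bibitem[Kullback and Leibler(1951)]{kl}
S.~Kullback and R.~A. Leibler. On information and sufficiency. \emph{Ann. Math. Statist.}, 22, 1951.

\bibitem[Lazarev(2026)]{lazarev}
D.~Lazarev. A structural characterization of entropy functionals. arXiv:2608.13917, 2026.

\bibitem[Liese and Vajda(2006)]{liese}
F.~Liese and I.~Vajda. On divergences and informations in statistics and information theory. \emph{IEEE Trans. Inf. Theory}, 52, 2006.

\bibitem[Nedergaard and Morales(2025)]{nm}
A.~Nedergaard and P.~A. Morales. An information-geometric approach to artificial curiosity. arXiv:2504.06355, 2025. Accepted at AISTATS 2026.

\bibitem[Nguyen et~al.(2010)]{nguyen}
X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inf. Theory}, 56, 2010.

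\bibitem[Pardo and Vajda(1997)]{pardo}
M.~C. Pardo and I.~Vajda. About distances of discrete distributions satisfying the data processing theorem of information theory. \emph{IEEE Trans. Inf. Theory}, 43, 1997.

\bibitem[Sayer and Williamson(2026)]{sayer}
R.~Sayer and R.~C. Williamson. The data processing inequality, its gap and the connection to conditional expectation. arXiv:2612.07726, 2026.

\bibitem[Schmidhuber(1991)]{schmidhuber}
J.~Schmidhuber. A possibility for implementing curiosity and boredom in model-building neural controllers. In \emph{From Animals to Animats}, 1991.

\bibitem[Strehl and Littman(2008)]{strehl}
A.~L. Strehl and M.~L. Littman. An analysis of model-based interval estimation for Markov decision processes. \emph{J. Comput. System Sci.}, 74, 2008.
\end{thebibliography}

\clearpage
\appendix
\section{Proofs}\label{section:proofs}

\mainthm*
\begin{proof}
\emph{Invariance.} By \eqref{eq:shift}, an invariant probability measure has $Q_0=c\mu$ for a constant $c$, and then $Q_k=c\mu_k$ for every $k$. Its total mass forces $c=1/(n+1)$. Conversely, this list is fixed by \eqref{eq:shift}. Equal densities give equal rewards, and for injective $\bar f$ equal rewards give equal densities. This proves (a).

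\medskip
\emph{Concavity implies monotonicity.} Let $f$ be strictly concave, and suppose that $p$ is positive or that $f$ is increasing. Put $q\coloneqq p'\circ\kappa$. For bounded measurable $w$, changing variables twice gives
\begin{equation}\label{eq:change}
\int w(q)\,dP=\int w(p')\,p'\,dV'=\int w(q)\,q\,dV .
\end{equation}
Taking $w=1$ shows that $\int q\,dV=1$, and taking the indicator of $\{0\}$ shows that $P(q=0)=0$. Put $g\coloneqq f'_+(1/q)$ on $\{q>0\}$. By \eqref{eq:line}, $P$-almost surely,
\begin{equation}\label{eq:pointwise}
f\Bigl(\frac1p\Bigr)\le f\Bigl(\frac1q\Bigr)+\frac gp-\frac gq,
\qquad\text{with equality only where }p=q.
\end{equation}
We integrate over one band $A\coloneqq\{2^j\le q<2^{j+1}\}$ at a time, where $j\in\mathbb Z$. On $A$ the functions $f(1/q)$, $g$ and $g/q$ are bounded, and $V(A)\le2^{-j}$, so each term on the right of \eqref{eq:pointwise} is $P$-integrable there. Using $dP=p\,dV$ for $g/p$ and \eqref{eq:change} for $g/q$,
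\[
\int_A\Bigl(\frac gp-\frac gq\Bigr)dP
=\int_{A\cap\{p>0\}}g\,dV-\int_Ag\,dV
=-\int_{A\cap\{p=0\}}g\,dV\le0,
\]
because $V(p=0)=0$ or $g\ge0$. Hence $\int_Af(1/p)\,dP\le\int_Af(1/q)\,dP$, strictly unless $p=q$ $P$-almost surely on $A$. Summing over $j$,
\[
\int f(1/p)\,dP\le\int f(1/q)\,dP=\int f(1/p')\,dP',
\]
which is $\bar R(p)\le\bar R(h_\kappa(p))$.

If the two sides are finite and equal, then equality holds on every band, so $q=p$ $V$-almost everywhere on $\{p>0\}$. Both functions integrate to one, so $q=0$ $V$-almost everywhere on $\{p=0\}$, and $\kappa$ is sufficient. Conversely, $p=q$ makes the two sides equal.

\medskip
\emph{Monotonicity implies concavity.} Let $x\ne y$ be positive and let $0<\lambda<1$. Take two absorbing states, so that $P_\pi=\mu$, with
\[
\mu=(\lambda,1-\lambda),\qquad V=(\lambda x,(1-\lambda)y).
\]
Then $p_\pi=(1/x,1/y)$ is positive and not constant, so the constant statistic is not sufficient. Information monotonicity therefore reads
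\[
\lambda f(x)+(1-\lambda)f(y)<f\bigl(\lambda x+(1-\lambda)y\bigr),
\]
which is strict concavity. This completes (b). If zeros are allowed, take also $\mu=(1,0)$ and $V=(x,y-x)$ with $0<x<y$. The constant statistic is again not sufficient, and it gives $f(x)<f(y)$. This completes (c).
\end{proof}

\noindent\emph{Remark.} The converse also holds on the single state space $[0,1]$ with Lebesgue measure. Replace the two states by disjoint intervals whose lengths are $\varepsilon$ times the weights $V$ above, with $\varepsilon$ small. Keep the two density values, and spread the remaining mass $1-\varepsilon$ evenly over the rest. Let $\kappa$ be the indicator of the union of the two intervals. The rest contributes equally to both returns, which leaves the same inequalities multiplied by $\varepsilon$.

\bigskip
\geothm*
\begin{proof}
Apply \eqref{eq:line} at $1/x$ and $1/y$ and multiply by $x$. This shows that, for each $y$, the function $\varphi$ lies below a line that touches it only at $y$. Thus $\varphi$ is strictly concave. Call $z$ a \emph{slope at} $y$ if $\varphi(x)\le\varphi(y)+z(x-y)$ for all $x>0$.

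Let $\gamma$ be a positive probability density and let $z(s)$ be a slope at $\gamma(s)$. If $r+\beta z$ equals a constant $\lambda$, then every positive probability density $q$ satisfies
\begin{equation}\label{eq:certificate}
rq+\beta\varphi(q)\le r\gamma+\beta\varphi(\gamma)+\lambda(q-\gamma),
\end{equation}
with equality only where $q=\gamma$. The last term integrates to zero. Hence $\gamma$ is the unique optimum at $\beta$, provided that its integrand is integrable.

\medskip
\emph{(i) implies (ii).} Here $\varphi'=\eta\ell+\text{const}$. Let $p\coloneqq p_{f,\beta_0}$. Let $v$ be bounded, have integral zero and vanish outside $\{1/m\le p\le m\}$. Differentiating \eqref{eq:objective} along $p+\varepsilon v$ gives $\int\{r+\beta_0\varphi'(p)\}v\,dV=0$. So $r+\beta_0\varphi'(p)$ is almost everywhere constant on each of these nested sets, and hence on $\cS$. By \eqref{eq:geodesic}, for $0<t\le1$,
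\[
r+\beta\varphi'(\gamma_t)\ \text{is constant when }\beta=\beta_0/a_t .
\]
The unnormalized geodesic lies pointwise between $u$ and $p$, so $a_t$ is continuous by dominated convergence, with $a_0=0$ and $a_1=1$. It is strictly increasing, since $a_t=t$ for $\tau=0$ and otherwise
\[
a_t=\Bigl(\int\bigl\{p^{-\tau}+(t^{-1}-1)u^{-\tau}\bigr\}^{-1/\tau}dV\Bigr)^{\tau}.
\]
Thus $t\mapsto\beta_0/a_t$ is a decreasing bijection from $(0,1]$ onto $[\beta_0,\infty)$.

It remains to check that $r\gamma_t+\beta\varphi(\gamma_t)$ is integrable. Inequality \eqref{eq:certificate} with $(q,\gamma)=(u,\gamma_t)$ gives an integrable lower bound. The same inequality at $\beta_0$ with $(q,\gamma)=(\gamma_t,p)$, together with an affine upper bound on $(\beta-\beta_0)\varphi$, gives an integrable upper bound. Therefore $\gamma_t$ is the unique optimum at $\beta_0/a_t$.

\medskip
\emph{(ii) implies (i).} The slopes of $\varphi$ form an interval $J$, and each $z\in J$ is a slope at exactly one point $\psi(z)$. The map $\psi:J\to(0,\infty)$ is nonincreasing and onto, hence continuous. We show that the continuous nondecreasing function $\chi\coloneqq\ell\circ\psi$ is affine.

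Fix $z_-<z_+$ in $J$ with $\psi(z_-)>\psi(z_+)$. Let $I$ be the interval on which $\psi(z_-)>\psi>\psi(z_+)$, and define $\rho$ by
\[
\chi\Bigl(\frac{z_-+z_+}2\Bigr)=(1-\rho)\chi(z_-)+\rho\,\chi(z_+).
\]
For $x<y$ in $I$, consider the following functions on three states:
\[
\mathbf z\coloneqq\Bigl(z_-,\frac{z_-+z_+}2,z_+\Bigr),\qquad
\mathbf z'\coloneqq\Bigl(x,\frac{x+y}2,y\Bigr).
\]
The vector $\psi(\mathbf z)-\psi(\mathbf z')$ has a positive first entry and a negative last entry, so it is orthogonal to some vector $V$ of positive weights. After scaling $V$, both $\psi(\mathbf z)$ and $\psi(\mathbf z')$ are probability densities. Take $r\coloneqq-\mathbf z$ and $\beta\coloneqq(z_+-z_-)/(y-x)>1$. Then $r+\mathbf z$ and $r+\beta\mathbf z'$ are constant, so by \eqref{eq:certificate} these densities are $p_{f,1}$ and $p_{f,\beta}$. By (ii) and \eqref{eq:geodesic}, $\chi(\mathbf z')=a_t\chi(\mathbf z)+b_t$ for some $t$. Consequently
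\begin{equation}\label{eq:midpoint}
\chi\Bigl(\frac{x+y}2\Bigr)=(1-\rho)\chi(x)+\rho\,\chi(y)
\qquad\text{for all }x<y\text{ in }I.
\end{equation}

Choose $x<y$ in $I$ with $\chi(x)<\chi(y)$, and rescale the values of $\chi$ affinely so that these are $0$ and $1$. By \eqref{eq:midpoint}, the values at the three interior quarter points of $[x,y]$ are $\rho^2$, $\rho$ and $2\rho-\rho^2$. Applying \eqref{eq:midpoint} to the first and third of these points gives $\rho=3\rho^2-2\rho^3$, so $\rho\in\{0,\frac12,1\}$. If $\rho$ were $0$ or $1$, repeated bisection towards $y$ or $x$, respectively, would give $\chi(x)=\chi(y)$ by continuity. Hence $\rho=\frac12$, and bisection and continuity show that $\chi$ is affine on $I$.

Since $\psi$ is onto $(0,\infty)$, every compact subinterval of $J$ lies in such an $I$. So $\chi$ is affine on $J$, with positive slope. It follows that $\varphi$ has exactly one slope at each point $x$, equal to $\eta\ell(x)+\text{const}$ with $\eta>0$. Thus $\varphi$ is differentiable, and integration gives $\varphi(x)=\eta xf_\alpha(1/x)+c+dx$, which is (i).
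\end{proof}

\end{document}
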